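\documentclass{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Reg}{\operatorname{Reg}_T}
\newcommand{\Dm}{\Delta_{\min}}
\newcommand{\Lb}{\overline\Lambda}
\newcommand{\one}{\mathbf 1}

\title{The Corruption Coefficient of a Linear Bandit:\\ Ties, Faces, and Instance-Wise Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the coefficient $J$ in regret bounds of the form $O(\log T)+J\sqrt C$ for linear bandits with corruption budget $C$. For $K$ actions in $\R^d$, Zhao and Tan recently obtained $J=O(\sqrt{d\log K}\,\Dm^{-129/256})$ with a main term $O(c^*\log K\log T)$, where $c^*$ is the information-acquisition complexity. They showed that $c^*$ does not control $J$ and left its optimal form open.

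We determine $J$ on each finite instance, up to a factor $\sqrt{\log K}$, whenever the mean losses are bounded away from $\pm1$. The relevant quantity is the \emph{tie complexity} $\Lambda$. It is the largest ratio between the dimension of a face of the action polytope and the per-round corruption needed to make that whole face optimal.

On the negative side, every policy has $J=\Omega(\sqrt\Lambda)$ on every such instance, even if it knows the instance and the budget. This holds for all compact action sets. On the positive side, a single algorithm for finite action sets has regret $O(c^*\log K\log T+\sqrt{\Lb C})$, up to a remainder independent of $T$ and $C$. Here $\Lambda\le\Lb\le\Lambda\log_2K$, and the algorithm keeps the $O(\sqrt{dT\log K})$ adversarial rate. On the hypercube, we prove that $\sqrt{\Lb}$ is optimal up to a universal constant for every profile of coordinate magnitudes.
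\end{abstract}

\section{Introduction}

A learner in a linear bandit repeatedly picks an action $A_t\in\A\subset\R^d$ and sees a noisy loss with mean $A_t^\top\theta_t$. If $\theta_t=\theta$ is fixed and $\A$ is finite, the best possible regret is of order $c^*\log T$, where $c^*=c^*(\A,\theta)$ is the value of an explicit program \cite{LS17}. If $\theta_t$ is arbitrary, regret $O(\sqrt{dT\log K})$ is attainable with $K$ actions \cite{BCK12}. The \emph{corrupted stochastic regime} lies in between: an adversary may move $\theta_t$ away from $\theta$ by a total amount $C$ \cite{LMP18,ZS21}.

Zhao and Tan \cite{ZT26} gave a best-of-both-worlds (BOBW) algorithm whose regret in this regime is
\begin{equation}\label{eq:ZT}
O\bigl(c^*\log K\log T+M_{\A,\theta}+J\sqrt C\bigr),\qquad J=\sqrt{d\log K}\;\Dm^{-129/256}.
\end{equation}
Here $\Dm$ is the minimum gap, and $M_{\A,\theta}$ does not depend on $T$ or $C$. This bound separates $T$ from $C$, so the best coefficient of $\sqrt C$ becomes a property of the instance, just like the best coefficient of $\log T$.

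Only the latter is understood. Zhao and Tan exhibit one finite family with $J^2=\Omega(1/\Dm)$ and bounded $c^*$, and they ask for the optimal dependence of $J$ on the gap and on their sharpness modulus $\varsigma$ \cite[Section~6]{ZT26}. Later work determines the minimax corrupted regret over all $K$-action sets with a prescribed margin \cite[Corollary~19]{PoR}. Neither result says what corruption costs on a given instance.

\begin{quote}
\textbf{Motivating Question 1 (Limit).} Given $(\A,\theta)$, how small can the coefficient of $\sqrt C$ be?
\end{quote}
\begin{quote}
\textbf{Motivating Question 2 (Attainability).} Can one algorithm approach this limit for all $\theta$ at once, and still have the main term of \eqref{eq:ZT} and the adversarial guarantee?
\end{quote}

\subsection{Overview of the Main Results}

For a loss vector $\lambda$, let $F_\lambda$ be its set of optimal actions. Let $k(F_\lambda)$ be the affine dimension of this set, with a correction for sets on a line through the origin (Definition~\ref{def:k}). With $\|z\|=\max_{a\in\A}|a^\top z|$, put
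\[
\Lambda_m=\sup_{\lambda:\ |F_\lambda|\ge2^m}\frac{k(F_\lambda)}{\|\lambda-\theta\|},\qquad
\Lambda=\Lambda_1,\qquad
\Lb=\sum_{m=1}^{\lfloor\log_2K\rfloor}\Lambda_m .
\]
Thus $\Lambda$ counts the dimensions of ties that the adversary can buy per unit of corruption. Table~\ref{tab} compares our bounds with earlier ones.

\begin{table}[t]
\centering\small
\caption{Squared coefficients of $\sqrt C$, up to universal constants.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
& Reference & $J^2$ & Scope\\
\midrule
Upper bounds & \cite[Thm.~3.1]{ZT26} & $d\log K\,\Dm^{-129/128}$ & all finite instances\\
& Theorem~\ref{thm:upper} & $\Lb\le\Lambda\log_2K$ & all finite instances\\
\midrule
Lower bounds & \cite[Thm.~6]{Ito21} & $K/\Dm$ & worst-case $K$-armed bandits\\
& \cite[Thm.~3.2]{ZT26} & $1/\Dm$ & one three-action family\\
& Theorem~\ref{thm:lower} & $\Lambda$ & all compact instances with $\|\theta\|\le1/2$\\
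& Theorem~\ref{thm:cube} & $\Lb$ & hypercube, all magnitude profiles\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Question 1: A Lower Bound on Every Instance}
\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Let $\A$ be compact and $\|\theta\|\le1/2$. Any policy with regret at most $o(\sqrt T)+J\sqrt C$ at $\theta$ has $J=\Omega(\sqrt\Lambda)$.
\end{theorem}

\paragraph{Question 2: A Nearly Matching Algorithm}
\begin{theorem}[Informal version of Theorems~\ref{thm:upper} and~\ref{thm:cube}]
For finite $\A$, a BOBW algorithm satisfies \eqref{eq:ZT} with $J=\sqrt{\Lb}$. On the hypercube, for any fixed magnitudes of the coordinates of $\theta$, no policy improves on this $J$ by more than a universal constant for all sign patterns.
\end{theorem}

The two results have three consequences.
\begin{itemize}[leftmargin=*]
\item The coefficient $\sqrt{\Lb}$ is within $O(\sqrt{\log K})$ of optimal on every finite instance with $\|\theta\|\le1/2$. The coefficient in \eqref{eq:ZT} can be arbitrarily far from optimal, already for $K=3$.
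\item The corruption term $\sqrt{c^*C}$, which \cite{ZT26} shows to be unattainable in general, can also be beaten. There are three-action instances with arbitrarily large $c^*$ whose corruption term is $O((c^*)^{1/4}\sqrt C)$ (Proposition~\ref{prop:compare}).
\item No function of $(d,K,\Dm,\varsigma)$ determines the optimal coefficient. Two profiles on the same hypercube can agree in all four parameters while their coefficients differ by a factor of order $\sqrt d$ (Section~\ref{sec:cube}).
\end{itemize}

\subsection{Main Techniques}

\paragraph{Challenge 1: An Arbitrary Face}
With budget $C$, the adversary can keep $F_\lambda$ optimal for about $T=C/\|\lambda-\theta\|$ rounds. We need to force regret $\sqrt{k(F_\lambda)T}$ in that time, with no symmetry in $F_\lambda$ and with informative actions outside it.
\begin{itemize}[leftmargin=*]
\item \textbf{Technique 1: perturbing against the learner's own design.} A policy with small regret rarely plays far from the face. Whatever design it uses on the face, some action has centered leverage $\Omega(k(F_\lambda))$. We tilt the loss toward that action.
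\end{itemize}

\paragraph{Challenge 2: Charging Regret to Corruption}
The algorithm should pay for the dimension of the current set of nearly leading actions, and this dimension should be charged to the adversary. A tie in cumulative losses, however, may be caused by old corruption that has already been charged.
\begin{itemize}[leftmargin=*]
\item \textbf{Technique 2: betting on comebacks.} We put a small extra probability on each action that is catching up with the leader. A large comeback earns enough negative regret to pay for a restart. If there is no comeback, a cumulative tie is also a tie over the most recent half of the epoch, so it is charged to recent corruption only.
\end{itemize}

\paragraph{Challenge 3: Keeping the Logarithmic Term}
Locating a face needs estimates that are accurate to $o(t)$ after $t$ rounds. Exploration at rate $1/t$ does not provide them.
\begin{itemize}[leftmargin=*]
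\item \textbf{Technique 3: a delayed change of exploration rate.} We explore at a rate slightly above $1/t$ until the cost incurred so far is a small power of the elapsed time. Only then do we adopt gap-calibrated exploration in the manner of \cite{LLW21,ZT26}. All epochs but the last then cost $o(\sqrt C)$ in total, apart from the $\log T$ term.
\end{itemize}

\section{Preliminaries}

We use the model of \cite{ZT26}. The known action set $\A$ is a compact subset of the Euclidean unit ball. It spans $\R^d$ and has at least two points, and $K=|\A|$ when it is finite. We write $\|z\|=\max_{a\in\A}|a^\top z|$ and let $\|\cdot\|_*$ be the dual norm, so that $\|a\|_*\le1$ on $\A$.

In round $t$ the environment picks $\theta_t$ with $\|\theta_t\|\le1$, possibly depending on the past. The learner picks $A_t$ and sees $Y_t\in[-1,1]$. Given the past, $\theta_t$ and the learner's random choices, $Y_t$ has mean $A_t^\top\theta_t$. The regret is
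\[
\Reg=\sup_{u\in\A}\E\sum_{t=1}^T(A_t-u)^\top\theta_t .
\]

\paragraph{Regime of the Environment}
The adversarial regime has no further restriction. In the corrupted stochastic regime there is a vector $\theta$ with $\|\theta\|\le1$ and a unique optimal action $a^*$, and the corruptions $\kappa_t=\|\theta_t-\theta\|$ satisfy $\sum_{t\le T}\kappa_t\le C$ almost surely. The gaps are $\Delta(a)=(a-a^*)^\top\theta\le2$.

A policy has \emph{corruption coefficient $J$ at $\theta$} if there is a function $f(T)=o(\sqrt T)$ such that $\Reg\le f(T)+J\sqrt C$ for all $T$, all $C$ and all such environments.

\paragraph{Information-Acquisition Complexity and Sharpness}
For a measure $p$ on $\A$, let $\Sigma(p)=\int aa^\top p(da)$. We write $\Sigma^+$ for the pseudoinverse and $\|v\|_\Sigma^2=v^\top\Sigma v$. For finite $\A$, the complexity $c^*$ is the infimum of $\sum_an(a)\Delta(a)$ over all $n\ge0$ with
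\begin{equation}\label{eq:alloc}
\Sigma(n)\succ0,\qquad\|a-a^*\|^2_{\Sigma(n)^{-1}}\le\Delta(a)^2/2\quad(a\in\A).
\end{equation}
This centered program has the same value as that of \cite{LS17}. It has a feasible point $n^\circ$ of cost at most $2c^*$, also when $c^*=0$ \cite[Section~2 and Appendix~E.1]{ZT26}. We fix such a point. The minimum gap is $\Dm=\min_{a\ne a^*}\Delta(a)$, and the sharpness modulus is $\varsigma=\min_{a\ne a^*}\Delta(a)/\|a-a^*\|_*\ge\Dm/2$.

\paragraph{Tie Complexity}
\begin{definition}[Tie dimension]\label{def:k}
For a nonempty compact set $S\subseteq\A$, let
\[
k(S)=\begin{cases}\dim\operatorname{aff}S,&\dim\operatorname{span}S\ge2,\\[2pt]
\min\bigl\{1,\ \operatorname{diam}(S)^2/\max_{a\in S}\|a\|_2^2\bigr\},&\dim\operatorname{span}S\le1,\end{cases}
\]
with the Euclidean diameter and the convention $0/0=0$.
\end{definition}
The function $k$ is monotone under inclusion, and it is positive exactly when $|S|\ge2$. It equals the affine dimension unless $S$ lies on an open ray from the origin. On a ray, playing one action measures all the others, and a short segment is easy to learn.

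Let $F_\lambda=\arg\min_{a\in\A}a^\top\lambda$, and define $\Lambda_m$, $\Lambda$ and (for finite $\A$) $\Lb$ as in the introduction. The sequence $\Lambda_m$ is nonincreasing. It is positive for $m\le\log_2K$, since $\lambda=0$ is allowed.

\begin{proposition}\label{prop:compare}
Let $\A$ be finite.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\Lambda\le\Lb\le\Lambda\log_2K$ and $\Lambda\le d/\varsigma\le2d/\Dm$.
\item If no $d+1$ actions lie on an affine hyperplane, then $\Lb\le\Lambda\log_2d+d\log_2K/\|\theta\|$.
\item Let $0<\epsilon\le v\le1/2$, $\A=\{e_1,e_2,(1-\epsilon v,\epsilon)\}$ and $\theta=(-1/2,0)$. Then $\Dm=\epsilon v/2$, $c^*\ge4/v^2$ and $\Lb\le8/v$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The first claim follows from the monotonicity of $\Lambda_m$. For the second, $\|\lambda-\theta\|<\varsigma$ implies $F_\lambda=\{a^*\}$.

(ii) Every $\lambda\ne0$ has $|F_\lambda|\le d$, so only $\lambda=0$ contributes when $m>\log_2d$.

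(iii) Let $x$ be the third action. We have $a^*=e_1$, $\Delta(e_2)=1/2$ and $\Delta(x)=\epsilon v/2$. By Cauchy--Schwarz, $\|x-e_1\|^2_{\Sigma^{-1}}\ge\epsilon^2/\Sigma_{22}$. Hence \eqref{eq:alloc} forces $n(e_2)+\epsilon^2n(x)\ge8/v^2$, and the cost is at least half of the left side. Finally, $\|x-e_1\|_*\le2\epsilon$ gives $\varsigma\ge v/4$. Since $K=3$, we get $\Lb=\Lambda\le2/\varsigma\le8/v$.
\end{proof}

\paragraph{Standard Tools}
We use Pinsker's inequality, the chain rule for relative entropy, and the following three facts.
\begin{itemize}[leftmargin=*]
\item Two laws on $\{-1,1\}$ with means $x$ and $y$ have relative entropy at most $(x-y)^2/(1-y^2)$.
\item A finite set $S$ whose span has dimension $r$ carries a distribution $\pi$, its \emph{G-optimal design}, such that $\Sigma(\pi)$ has range $\operatorname{span}S$ and $\|a\|^2_{\Sigma(\pi)^+}\le r$ on $S$ \cite{KW60}.
\item Suppose martingale differences are bounded by $b$ in absolute value, and their conditional variances sum to at most $v$. Then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx/3))$ \cite{Fre75}.
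\end{itemize}

\section{Compact Action Sets: Regret Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\A$ be compact, $\|\theta\|<1$ and $\sigma=(1-\|\theta\|^2)^{1/2}$. Fix $\lambda$ with $|F_\lambda|\ge2$, and put $k=k(F_\lambda)$ and $\rho=\|\lambda-\theta\|$. There is $C_0=C_0(\A,\theta,\lambda)$ with the following property. For every $C\ge C_0$ and every policy, there is an environment with a constant loss vector and corruption at most $C$ in which
\[
\Reg\ge\frac{\sigma}{20000}\sqrt{\frac{kC}{\rho}}\qquad\text{at }T=\Bigl\lfloor\frac{C}{3\rho}\Bigr\rfloor .
\]
The policy may know $\theta,\lambda,C$ and $T$. Consequently, every corruption coefficient at $\theta$ satisfies $J\ge\sigma\sqrt\Lambda/20000$.
\end{theorem}

\begin{proof}
If $\|\lambda\|>\|\theta\|$, rescale $\lambda$ to have norm $\|\theta\|>0$. This keeps $F=F_\lambda$ and moves $\lambda$ by at most $\rho$. So we may assume $\|\lambda\|\le\|\theta\|$ and $\|\lambda-\theta\|\le2\rho$.

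Let $\PP_z$ be the law of the history when $\theta_t=\lambda+z$ in all rounds and $Y_t\in\{-1,1\}$. Below, $o(1)$ refers to $T\to\infty$ and is uniform over policies. We show that the regret is at least $\sigma\sqrt{kT}/9600$ for some $z$ with $\|z\|=o(1)$. This suffices, because for large $C$ we have $\|\lambda+z\|\le1$, total corruption at most $3\rho T\le C$, and $T\ge C/(4\rho)$.

\paragraph{Step 1: Reducing to the Face}
If the regret under $\PP_0$ is at least $\sqrt{kT}$, take $z=0$. Assume it is smaller. Let $A_t'$ be a measurably chosen nearest point of $F$ to $A_t$. By compactness, actions at distance at least $\epsilon$ from $F$ have gap at least some $g_\epsilon>0$ under $\lambda$. Hence $T^{-1}\E_0\sum_t\|A_t-A_t'\|_2^2\le\epsilon^2+4\sqrt{k/T}/g_\epsilon$ for every $\epsilon>0$, and so
\begin{equation}\label{eq:near}
\frac1T\,\E_0\sum_{t\le T}\|A_t-A'_t\|_2^2=o(1).
\end{equation}

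\paragraph{Step 2: Choosing the Perturbation}
Let $\bar p$ be the average over $t\le T$ of the laws of $A_t'$ under $\PP_0$, and let $\bar a$ be its mean. Fix a distribution $\pi$ on $F$ whose support spans $\operatorname{span}F$. Put $p=(\bar p+\pi)/2$, $\Sigma=\Sigma(p)$ and $r=\dim\operatorname{span}F$. Let $a_0\in F$ maximize $\|\bar a-a_0\|_{\Sigma^+}$, and set
\[
\delta=\frac{\sigma}{60\sqrt T},\qquad z=\delta\,\frac{\Sigma^+(\bar a-a_0)}{\|\bar a-a_0\|_{\Sigma^+}},\qquad g=(\bar a-a_0)^\top z=\delta\|\bar a-a_0\|_{\Sigma^+}.
\]
Then $z^\top\Sigma(\bar p)z\le2z^\top\Sigma z=2\delta^2$. Also $z\in\operatorname{span}F$ and $\Sigma\succeq\Sigma(\pi)/2$, so $\|z\|_2\le c_\pi\delta$ for a constant $c_\pi$ that depends only on $\pi$. We claim that
\begin{equation}\label{eq:g}
g\ge\delta\sqrt k/2,\qquad\E_{a\sim\bar p}\bigl[((a-a_0)^\top z)^2\bigr]\le4g^2 .
\end{equation}

Suppose $r\ge2$, and let $a_p$ be the mean of $p$. Since $a_pa_p^\top\preceq\Sigma$,
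\[
\E_{a\sim p}\|a-\bar a\|^2_{\Sigma^+}\ge\E_{a\sim p}\|a-a_p\|^2_{\Sigma^+}=r-\|a_p\|^2_{\Sigma^+}\ge r-1\ge\max\{1,k/2\}.
\]
Thus $g^2\ge\delta^2\max\{1,k/2\}$. The second moment in \eqref{eq:g} equals $g^2+\operatorname{Var}_{\bar p}(a^\top z)\le g^2+2\delta^2\le3g^2$.

Suppose $r=1$. Then $\|\bar a-a_0\|_2\ge\operatorname{diam}(F)/2$, and on its range $\Sigma$ is a scalar at most $\max_{a\in F}\|a\|_2^2$. This gives the first claim. Moreover $|(a-a_0)^\top z|\le2g$ on $F$, which gives the second.

\paragraph{Step 3: Changing the Measure}
Let $Z=\sum_t(A_t-a_0)^\top z$. By \eqref{eq:near}, \eqref{eq:g} and Cauchy--Schwarz,
\[
\E_0Z=(1+o(1))Tg,\qquad\E_0Z^2\le(4+o(1))T^2g^2,\qquad\E_0\sum_t(A_t^\top z)^2\le(2+o(1))T\delta^2 .
\]
Let $\mathcal E=\{Z\ge Tg/2\}$. From $\E_0Z\le Tg/2+(\PP_0(\mathcal E)\,\E_0Z^2)^{1/2}$ we get $\PP_0(\mathcal E)\ge1/16-o(1)\ge1/20$. The chain rule gives
\[
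\mathrm{KL}(\PP_0,\PP_z)\le\frac{(2+o(1))T\delta^2}{\sigma^2-o(1)}\le\frac1{900}.
\]
By Pinsker's inequality the total variation is at most $1/40$, so $\PP_z(\mathcal E)\ge1/40$.

Under $\PP_z$, the sum of the gaps of the played actions is nonnegative. It is also at least $Z$, because $a_0$ minimizes $a^\top\lambda$. Therefore $\Reg\ge Tg/80\ge\sigma\sqrt{kT}/9600$.

For the last assertion of the theorem, note that $f(T)=o(\sqrt C)$ along $T=\lfloor C/(3\rho)\rfloor$. Let $C\to\infty$, and then take the supremum over $\lambda$.
\end{proof}

In \cite[Theorems~3.2 and~4.2]{ZT26}, moving $\theta$ to $(0,1/2)$ ties $-e_1$ with $e_1$. For large $C$, Theorem~\ref{thm:lower} therefore recovers the orders of both of their lower bounds on the coefficient of $\sqrt C$.

\section{Finite Action Sets}

We describe \emph{face-adaptive FTRL} (FA-FTRL), bound its regret, and show that the bound is tight on the hypercube.

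\subsection{Algorithm}

Set
\[
\eta=\tfrac1{40},\qquad P=480+\lceil\log_2K\rceil,\qquad B=32P,\qquad\tau_s=Gs^{1-\eta/4},
\]
where $G$ depends only on $K$ and is fixed in \eqref{eq:G}. The algorithm runs in epochs. Each epoch starts from scratch in \emph{face mode} and may later move to \emph{leader mode}. We write $t$ for global time and $s$ for time within the epoch.

Let $\widehat L_s\in\R^\A$ be the sum of the loss estimates $\widehat\ell_1,\dots,\widehat\ell_s$ of the epoch. The \emph{leader} $b_s$ is a minimizer of $\widehat L_{s-1}$, and the \emph{deficit} of $a$ is $X_s(a)=\widehat L_{s-1}(a)-\widehat L_{s-1}(b_s)$.

\paragraph{Face Mode}
Start with $W_0\equiv0$ and $\beta_0=32d$. Round $s$ has five steps.
\begin{enumerate}[leftmargin=*]
\item \emph{Active set and learning rate.} Let $S_s=\{a:X_s(a)\le\tau_s\}$, $k_s=k(S_s)$ and $m_s=\max\{1,\lfloor\log_2|S_s|\rfloor\}$. Set
\[
\beta_s^2=\beta_{s-1}^2+\frac{k_s}{m_s},\qquad\Gamma_s=\sum_{r\le s}\frac{k_r}{\beta_r},\qquad h_s=d\log_2K+\Gamma_s+s^\eta .
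\]
\item \emph{Weights and bets.} Let $q_s(a)\propto\one\{a\in S_s\}e^{-X_s(a)/\beta_s}$, and let $\pi_s$ be the G-optimal design of $S_s$. Set
\begin{gather*}
\epsilon_s=\frac{\eta s^{\eta-1}}2,\qquad\gamma_s=\frac{8k_s}{\beta_s},\qquad\mu_s=\frac{\sqrt{h_s}}{\tau_s},\qquad\nu_s(a)=\mu_sW_{s-1}(a),\\
p_s=(1-\epsilon_s-\gamma_s)q_s+\gamma_s\pi_s-\nu_s(\A)\,\delta_{b_s}.
\end{gather*}
\item \emph{Sampling.} Draw a label together with an action $A$. The pair $(\textsf{main},a)$ has probability $p_s(a)$, the pair $(\textsf{probe},a)$ has probability $\epsilon_s/K$, and the pair $(\textsf{bet},a)$ has probability $\nu_s(a)$. Play $A$ and observe $Y$.
\item \emph{Updates.} Set
\[
\widehat\ell_s(a)=\begin{cases}\one\{\textsf{main}\}\,a^\top\Sigma(p_s)^+AY,&a\in S_s,\\ \one\{\textsf{probe},A=a\}\,KY/\epsilon_s,&a\notin S_s,\end{cases}
\]
and $W_s(a)=\bigl(W_{s-1}(a)+\mu_s(X_s(a)-X_{s+1}(a))\bigr)_+$.
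\item \emph{Tests.} If $\max_aW_s(a)>16\sqrt{h_s}$, end the epoch. We call this a \emph{comeback}. Otherwise let $t$ be the next global round, and \emph{enter} leader mode at round $t$ if
\begin{equation}\label{eq:entry}
s\ge t/2,\qquad h_s\le2s^\eta,\qquad\tau_t\le t,\qquad X_{s+1}(a)>\tau_t\quad(a\ne b_{s+1}).
\end{equation}
\end{enumerate}

\paragraph{Leader Mode}
Here deficits are indexed by global time, and $b$ is the leader at entry. In round $t$, put $\widetilde\Delta_t(a)=\min\{2,X_t(a)/t\}$. Let $w_t$ minimize $\sum_{a\ne b}w(a)\widetilde\Delta_t(a)$ over all $w\ge0$ on $\A\setminus\{b\}$ with
\begin{equation}\label{eq:program}
(a-b)(a-b)^\top\preceq\frac{t\widetilde\Delta_t(a)^2}{B}\Bigl(\tfrac12bb^\top+\Sigma(w)\Bigr)\qquad(a\ne b).
\end{equation}
Among minimizers, take the one of least Euclidean norm. Draw $A$ from $p_t=w_t+(1-w_t(\A))\delta_b$, and add $\widehat\ell_t(a)=a^\top\Sigma(p_t)^{-1}AY$ to $\widehat L$. If $X_{t+1}(a)\le\tau_{t+1}$ for some $a\ne b$, end the epoch. We call this an \emph{exit} at round $t$.

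\medskip
Lemmas~\ref{lem:face-est} and~\ref{lem:leader-est} show that both modes are well defined. We record two facts for later use. First, the condition $s\ge t/2$ makes each entry time at least twice the previous one. Second, the inequality $\sum_ix_i/\sqrt{x_1+\dots+x_i}\le2\sqrt{\sum_ix_i}$ shows that, for any set $I$ of face-mode rounds of one epoch on which $m_s\le m$,
\begin{equation}\label{eq:ada}
\sum_{s\in I}\frac{k_s}{\beta_s}\le2\Bigl(m\sum_{s\in I}k_s\Bigr)^{1/2}.
\end{equation}

\subsection{Regret Upper Bound}

\begin{theorem}\label{thm:upper}
For every finite action set, FA-FTRL has $\Reg=O(d\log K+\sqrt{dT\log K})$ in the adversarial regime. In the corrupted stochastic regime it has
\[
\Reg=O\Bigl(c^*\log K\log T+\sqrt{\Lb C}\Bigr)+M_{\A,\theta}.
\]
The implied constants are universal, and $M_{\A,\theta}<\infty$ does not depend on $T$ or $C$.
\end{theorem}

The proof uses three lemmas, which are proved in Appendix~\ref{app:proofs}. From now on, $M$ denotes a finite constant that depends only on $(\A,\theta)$ and may change from line to line. For an epoch $e$ that starts by round $T$, let $n_e$ be its number of face-mode rounds up to $T$, and let $h_e=h_{n_e}$.

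\begin{lemma}[Regret decomposition]\label{lem:decomp}
In every environment, $w_t(\A)\le t^{\eta-1}/2$ and
\[
\Reg\le\underbrace{\E\sum_eh_e\bigl(34-128\cdot\one\{e\text{ has a comeback by round }T\}\bigr)}_{\textsf{Face-Term}}
+\underbrace{\E\sum_{t\le T}\sum_aw_t(a)(a-b)^\top\theta_t}_{\textsf{Exploration-Term}},
\]
where $w_t=0$ in face mode.
\end{lemma}

In the corrupted regime, continue the process after round $T$ with $\theta_t=\theta$. Let $L_s(a)$ be the sum of $a^\top\theta_t$ over the first $s$ rounds of an epoch. A face-mode round $s$ is \emph{inaccurate} if $\max_a|\widehat L_s(a)-L_s(a)|>\tau_s$, and \emph{accurate} otherwise. Let $Z_e$ be the sum of the indices $s$ of the inaccurate rounds of epoch $e$.

\begin{lemma}[Ties are paid for by corruption]\label{lem:ties}
Conditionally on the past at the start of epoch $e$, the mean of $Z_e$ is at most $1$. Throughout its face mode, $\Gamma_s\le10\sqrt{\Lb C}+Z_e+M$.
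\end{lemma}

\begin{lemma}[Leader mode]\label{lem:leader}
There is an integer $t_1\le M(1+C)^2$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item After an accurate round $s\ge\max\{t_1/2,t/2\}$, the last two conditions in \eqref{eq:entry} hold.
\item The time $T_{\rm ex}$ of the last exit, taken to be zero if there is none, satisfies $\E T_{\rm ex}\le Mt_1^9$.
\item $\textsf{Exploration-Term}\le O(c^*\log K\log T)+Mt_1^{9\eta}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call the epoch that contains round $T$ \emph{final}. Every earlier epoch ends with a comeback or an exit. Let $\mathcal C$ be the set of those that end with a comeback. Each of them contributes $-94h_e$ to \textsf{Face-Term}. An epoch that enters leader mode at round $t$ has $h_e\le2t^\eta$, and the entry times grow geometrically.

\paragraph{Regret in the Adversarial Regime}
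The earlier epochs contribute $O(T^\eta)$ in total, and so does \textsf{Exploration-Term}. By \eqref{eq:ada}, the final epoch has $h_e\le d\log_2K+2\sqrt{dT\log_2K}+T^\eta$. This proves the first bound.

\paragraph{Regret in the Corrupted Stochastic Regime}
The epochs that end with an exit number $O(T_{\rm ex}^\eta)$ and contribute $O(T_{\rm ex}^\eta)$ in total. Suppose the final epoch $e$ starts after round $t_0$. Then
\begin{equation}\label{eq:t0}
t_0^\eta\le T_{\rm ex}^\eta+\sum_{e'\in\mathcal C}n_{e'}^\eta .
\end{equation}

If $n_e\ge2$, the test \eqref{eq:entry} failed at $s=n_e-1$. By Lemma~\ref{lem:leader}(i), at least one of the following holds:
\[
s\le t_0,\qquad s<t_1/2,\qquad s\le Z_e,\qquad s^\eta<d\log_2K+\Gamma_s .
\]
In all cases, including $n_e=1$, we get $n_e^\eta\le1+t_0^\eta+t_1^\eta+Z_e+d\log_2K+\Gamma_{n_e}$. Lemma~\ref{lem:ties} then gives
\begin{equation}\label{eq:hfinal}
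h_e\le20\sqrt{\Lb C}+3Z_e+t_0^\eta+t_1^\eta+M .
\end{equation}

Bound $Z_e$ by the sum of $Z_{e'}$ over all epochs that start by round $T$. By Lemma~\ref{lem:ties}, the mean of this sum is at most the mean number of such epochs, which is $1+\E|\mathcal C|+O(\E T_{\rm ex}^\eta)$. Combining this with \eqref{eq:t0} and \eqref{eq:hfinal},
\[
\textsf{Face-Term}\le680\sqrt{\Lb C}+\E\sum_{e'\in\mathcal C}\bigl(34(3+n_{e'}^\eta)-94h_{e'}\bigr)+O(\E T_{\rm ex}^\eta+t_1^\eta)+M .
\]
Each summand is negative, since $3+n_{e'}^\eta\le2(1+n_{e'}^\eta)\le2h_{e'}$. Lemma~\ref{lem:leader} and Jensen's inequality now yield
\[
\Reg\le O(c^*\log K\log T)+680\sqrt{\Lb C}+M(1+C)^{18\eta}.
\]
As $18\eta=0.45<1/2$ and $\Lb>0$, the last term is at most $\sqrt{\Lb C}+M_{\A,\theta}$.
\end{proof}

\subsection{Regret Lower Bound on the Hypercube}\label{sec:cube}

The next result shows that $\Lb$ cannot be replaced by $\Lambda$ in Theorem~\ref{thm:upper}.

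\begin{theorem}\label{thm:cube}
Let $\A=\{-1,1\}^d/\sqrt d$. Fix $0<x_1\le\dots\le x_d$ with $\sum_ix_i\le1/2$, and put $H=\sum_i1/x_i$. For $\omega\in\{-1,1\}^d$, let $\theta^\omega=\sqrt d\,(\omega_ix_i)_{i\le d}$. Every $\theta^\omega$ has
\[
\Lambda_m=\frac m{x_1+\dots+x_m},\qquad H\le\Lb\le4H .
\]
For every $C\ge H$, every $T\ge C/x_1$ and every policy, there are an $\omega$ and a deterministic corruption of $\theta^\omega$ with budget $C$ under which $\Reg\ge\sqrt{\Lb C}/23$.
\end{theorem}

\begin{proof}
Here $\|z\|=\|z\|_1/\sqrt d$. If $\lambda$ has exactly $j$ zero coordinates, then $|F_\lambda|=2^j$ and $k(F_\lambda)=j$. The nearest such $\lambda$ is at distance $x_1+\dots+x_j$ from $\theta^\omega$. The ratio $j/(x_1+\dots+x_j)$ is nonincreasing, which gives the formula for $\Lambda_m$. Summing $1/x_m\le\Lambda_m\le2/x_{\lceil m/2\rceil}$ over $m$ gives $H\le\Lb\le4H$.

Let $T_i=\lfloor C/(Hx_i^2)\rfloor$ and $\epsilon_i=1/(4\sqrt{T_i})$. The assumptions imply $C/(2Hx_i^2)\le T_i\le T$ and $\epsilon_i\le x_i$. For each $i$, replace $x_i$ by $\epsilon_i$ in rounds $t\le T_i$, and use feedback in $\{-1,1\}$. The total corruption is at most $\sum_iT_ix_i\le C$. The action $-\omega/\sqrt d$ is optimal in every round, so
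\[
\Reg\ge\sum_i2\epsilon_i\sum_{t\le T_i}\PP_\omega(\operatorname{sign}A_{t,i}=\omega_i).
\]
During the first $T_i$ rounds, flipping $\omega_i$ changes each mean by $2\epsilon_i$, and all means lie in $[-1/2,1/2]$. The relative entropy between the two laws of these rounds is at most $T_i(2\epsilon_i)^2/(3/4)=1/3$, so their total variation is less than $1/2$. Hence each probability above averages to at least $1/4$ over $\omega$. The average regret is at least
\[
\sum_i\frac{\sqrt{T_i}}8\ge\frac{\sqrt{CH}}{8\sqrt2}\ge\frac{\sqrt{\Lb C}}{23}.\qedhere
\]
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:cube} show that the best coefficient valid for all sign patterns is $\Theta(\sqrt H)$.

For example, let $\epsilon\le1/(4d^2)$. If all $x_i$ equal $\epsilon$, then $\Lb=d/\epsilon=\Lambda\log_2K$, so the factor $\log_2K$ is needed in full. If $x_1=\epsilon$ and the other $x_i$ equal $1/(2d)$, then $\Lb=\Theta(1/\epsilon)=\Theta(\Lambda)$. Both profiles have $\Dm=2\epsilon$ and $\varsigma=\epsilon$. For both, the coefficient in \eqref{eq:ZT} is at least of order $d/\sqrt\epsilon$.

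\section{Further Discussions}

Our results leave the following points open.
\begin{itemize}[leftmargin=*]
\item \textbf{The remaining logarithm.} On a general finite instance the two bounds differ by a factor of order $\sqrt{\Lb/\Lambda}\le\sqrt{\log_2K}$. Closing this gap appears to require the minimax regret of each individual face.
\item \textbf{Small budgets.} The threshold $C_0$ and the remainder $M_{\A,\theta}$ depend on the geometry of $\A$, and we give no polynomial bound on them. Theorems~\ref{thm:lower} and~\ref{thm:upper} identify the coefficient for large $C$, as $c^*$ does for large $T$.
\item \textbf{A purely FTRL-based algorithm.} FA-FTRL tests and restarts, while the algorithm of \cite{ZT26} does not. We do not know whether $\sqrt{\Lb}$ is attainable without these operations.
\item \textbf{Curved action sets.} Theorem~\ref{thm:upper} extends to polytopes by playing only their vertices. Theorem~\ref{thm:lower} holds on all compact sets, but it does not see curvature, and we do not claim that it is tight there.
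\end{itemize}

\subsection*{AI Use Statement}
The results and text of this paper were produced by an AI system. The proofs have not been checked by a human referee or a proof assistant.

\appendix

\section{Additional Literature Review}

Corruption terms of order $\sqrt C$ were first derived from self-bounding arguments \cite{ZS21,MS21} and were later extended to linear bandits \cite{DWZ23,ITH24}. Those terms depend on gaps and contain a logarithm of the horizon. Ito \cite{Ito21} proved an $\Omega(\sqrt{CK/\Dm})$ lower bound for $K$-armed bandits by shrinking the gaps for a limited time. Both of our lower bounds use this type of attack. Theorem~\ref{thm:cube} combines it with the usual coordinatewise testing argument for the hypercube \cite{DHK07}.

The closest works are \cite{ZT26} and \cite{PoR}. The corruption result of the latter is stated in terms of a margin, a normalized gap of the same kind as $\varsigma$, and it is minimax over action sets. We therefore do not claim the passage from gaps to margins as new. Our contribution is the dependence on all faces and the guarantee on each instance. The distance from $\theta$ to the boundary of the normal cone of $a^*$ also governs full-information learning on polytopes \cite{HLGS16}.

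FA-FTRL borrows several components:
\begin{itemize}[leftmargin=*]
\item Exponential weights with design-based exploration is from \cite{BCK12}.
\item The update of $\beta_s$ is a form of stability--penalty matching \cite{ITH24}.
\item The recursion for $W_s$ is the CUSUM statistic \cite{Pag54}. Betting in proportion to it, with a quadratic potential, follows regret matching$^+$ \cite{Tam14}.
\item Epochs with an adversarial phase followed by a gap-calibrated phase appear in \cite{LLW21}.
\item The program \eqref{eq:program} and its analysis through positive and inverse moments are simplified versions of those in \cite{ZT26}.
\end{itemize}

\section{Proofs of the Lemmas for Theorem~\ref{thm:upper}}\label{app:proofs}

We write $\E'$ for the expectation conditional on the past and on the loss vector of the current round. Since $d,\log_2K\le K$, the definitions and \eqref{eq:ada} give $\beta_s\le33K\sqrt s$ and $h_s\le4K^2\sqrt s$. Put $\chi_s=2K\exp(-Gs^{\eta/2}/(320K))$. We fix $G\ge\max\{4BK,512K^4\}$ so large that
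\begin{equation}\label{eq:G}
\sum_{s\ge1}33K^2\sqrt s\,e^{-\tau_s/(66K\sqrt s)}\le1,\qquad160K^3\sum_{s\ge1}\frac{s^{1-\eta}}{\tau_s^2}\le1,\qquad\sum_{s\ge1}s\chi_s\le1 .
\end{equation}
This is possible because each series converges and tends to zero as $G\to\infty$.

\subsection{Estimator Bounds}

\begin{lemma}\label{lem:face-est}
In face mode, $p_s\ge q_s/2+\gamma_s\pi_s$, and each $\widehat\ell_s(a)$ is conditionally unbiased. Both $|\widehat\ell_s(a)|$ and $\E'\widehat\ell_s(a)^2$ are at most $80Ks^{1-\eta}\le\tau_s/4$. Moreover, $|\widehat\ell_s(a)|\le\beta_s/2$ on $S_s$, and $\E'\operatorname{Var}_{a\sim q_s}(\widehat\ell_s(a))\le8k_s$.
\end{lemma}
\begin{proof}
No comeback has occurred, so $\nu_s(\A)\le16Kh_s/\tau_s\le1/(8K)\le q_s(b_s)/8$. Together with $\epsilon_s\le1/80$ and $\gamma_s\le1/4$, this gives the bound on $p_s$. In particular, $\Sigma=\Sigma(p_s)$ has range $\operatorname{span}S_s$, and unbiasedness follows.

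Let $\bar a$ be the mean of $q_s$. We show that
\begin{equation}\label{eq:lev}
\max_{a\in S_s}\|a\|^2_{\Sigma^+}\le\beta_s/2,\qquad\sum_aq_s(a)\|a-\bar a\|_{\Sigma^+}^2\le8k_s .
\end{equation}
If $k_s>1/4$, then $r=\dim\operatorname{span}S_s\le4k_s$. The first quantity is at most $r/\gamma_s\le\beta_s/2$. The second is at most $\operatorname{tr}(\Sigma(q_s)\Sigma^+)\le2r\le8k_s$.

If $k_s\le1/4$, then either $S_s=\{0\}$, which is trivial, or $S_s$ lies on a ray with lengths in $[\alpha/2,\alpha]$, where $\alpha$ is the largest length. In the second case $\Sigma\ge\alpha^2/8$ on its range. The two quantities are then at most $8\le\beta_s/2$ and $8\operatorname{diam}(S_s)^2/\alpha^2=8k_s$.

Since $|Y|\le1$, \eqref{eq:lev} bounds $|\widehat\ell_s(a)|$ and $\E'\widehat\ell_s(a)^2$ by $\beta_s/2\le80Ks^{1-\eta}$ on $S_s$. It also gives the variance bound. Off $S_s$, both quantities are at most $K/\epsilon_s=80Ks^{1-\eta}$.
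\end{proof}

\begin{lemma}\label{lem:leader-est}
In leader mode, \eqref{eq:program} has a minimizer, $w_t(\A)\le t^{\eta-1}/2$, and $\Sigma(p_t)\succ0$. For $a\ne b$, the difference $D=\widehat\ell_t(a)-\widehat\ell_t(b)$ satisfies
\[
\E'D=(a-b)^\top\theta_t,\qquad\E'D^2\le\frac{X_t(a)^2}{Bt},\qquad|D|\le\frac4B\min\{X_t(a),2t\}.
\]
Hence $b$ remains the unique leader and $X_{t+1}(a)=X_t(a)+D$. Also $X_t(a)\le Gt^2$.
\end{lemma}
\begin{proof}
We have $t\ge\tau_t\ge B$ and $\widetilde\Delta_t(a)\ge\tau_t/t$, so $t\widetilde\Delta_t(a)^2\ge G^2\ge4B$. Since $(a-b)(a-b)^\top\preceq2aa^\top+2bb^\top$, the point $w(a)=2B/(t\widetilde\Delta_t(a)^2)$ is feasible. Its objective value is at most $2BK/\tau_t$. The feasible set is closed and convex, and the objective has positive coefficients, so a minimizer exists. It satisfies $w_t(\A)\le2BKt/\tau_t^2\le t^{\eta-1}/2$.

Thus $\Sigma=\Sigma(p_t)\succeq\frac12bb^\top+\Sigma(w_t)$. Its range contains $b$ and, by \eqref{eq:program}, every $a-b$. So $\Sigma\succ0$ and the estimates are unbiased. Next,
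\[
\|a-b\|_{\Sigma^{-1}}\le\widetilde\Delta_t(a)\sqrt{t/B},\qquad\|A\|_{\Sigma^{-1}}\le\|b\|_{\Sigma^{-1}}+\|A-b\|_{\Sigma^{-1}}\le\sqrt2+2\sqrt{t/B}\le4\sqrt{t/B}.
\]
The first inequality bounds $\E'D^2$, and the product of the two bounds $|D|$. Finally, in either mode, each round before $t$ changes a deficit by at most $Gt$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:decomp}}

\paragraph{Step 1: Bounding the FTRL Loss}
Let $\Phi_\beta(L)=-\beta\log\sum_ae^{-L(a)/\beta}=\min_q\{\langle q,L\rangle-\beta\operatorname{Ent}(q)\}$, where $\operatorname{Ent}$ is the Shannon entropy. Let $\Phi'_s=-\beta_s\log\sum_{a\in S_s}e^{-\widehat L_{s-1}(a)/\beta_s}$. Testing the minimum at $q_s$ gives
\[
\Phi_{\beta_{s-1}}(\widehat L_{s-1})\le\Phi'_s+(\beta_s-\beta_{s-1})\operatorname{Ent}(q_s)\le\Phi'_s+\frac{2k_s}{\beta_s},
\]
because $\beta_s-\beta_{s-1}\le k_s/(m_s\beta_s)$ and $\log|S_s|\le2m_s$.

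Put $g=\widehat\ell_s-\langle q_s,\widehat\ell_s\rangle$. By Lemma~\ref{lem:face-est}, $|g|\le\beta_s$ on $S_s$ and $|g|\le\tau_s/2$ everywhere. We use $\sum_{a\in S_s}e^{-X_s(a)/\beta_s}\ge1$ and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$. They give
\begin{align*}
\langle q_s,\widehat\ell_s\rangle-\Phi_{\beta_s}(\widehat L_s)+\Phi'_s
&\le\beta_s\log\Bigl(\sum_{a\in S_s}q_s(a)e^{-g(a)/\beta_s}+\sum_{a\notin S_s}e^{-(X_s(a)+g(a))/\beta_s}\Bigr)\\
&\le\frac{\operatorname{Var}_{q_s}(\widehat\ell_s)}{\beta_s}+K\beta_se^{-\tau_s/(2\beta_s)}.
\end{align*}
Sum over $s\le n$, and use $\Phi_\beta(L)\le\min L$ and the first condition in \eqref{eq:G}:
\begin{equation}\label{eq:ftrl}
\sum_{s\le n}\langle q_s,\widehat\ell_s\rangle\le\min_a\widehat L_n(a)+32d\log K+1+2\Gamma_n+\sum_{s\le n}\frac{\operatorname{Var}_{q_s}(\widehat\ell_s)}{\beta_s}.
\end{equation}

\paragraph{Step 2: Bounding the Loss of the Bets}
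Let $U_s(a)=X_s(a)-X_{s+1}(a)=\min\widehat L_s-\min\widehat L_{s-1}-\widehat\ell_s(a)$. Then $U_s(a)\le\widehat\ell_s(b_s)-\widehat\ell_s(a)$. Also $|U_s(a)|\le2\max_{a'}|\widehat\ell_s(a')|$, so $\E'U_s(a)^2\le320K^2s^{1-\eta}$. From $W_s^2\le W_{s-1}^2+2\nu_sU_s+\mu_s^2U_s^2$ we obtain
\begin{equation}\label{eq:bets}
\sum_{s\le n}\sum_a\nu_s(a)\bigl(\widehat\ell_s(a)-\widehat\ell_s(b_s)\bigr)\le-\frac12\sum_aW_n(a)^2+\frac12\sum_{s\le n}\sum_a\mu_s^2U_s(a)^2 .
\end{equation}
Since $h_s$ is nondecreasing, the second condition in \eqref{eq:G} gives $\frac12\sum_{s\le n}\sum_a\mu_s^2\E'U_s(a)^2\le h_n$.

\paragraph{Step 3: Putting the Terms Together}
In a face-mode round, the conditional mean loss of the learner is at most
\[
\E'\Bigl[\langle q_s,\widehat\ell_s\rangle+\sum_a\nu_s(a)\bigl(\widehat\ell_s(a)-\widehat\ell_s(b_s)\bigr)\Bigr]+2\epsilon_s+2\gamma_s .
\]
In a leader-mode round it equals $\E'\widehat\ell_t(b)+\sum_aw_t(a)(a-b)^\top\theta_t$. There $\widehat\ell_t(b)$ is exactly the increment of $\min\widehat L$, by Lemma~\ref{lem:leader-est}.

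Apply \eqref{eq:ftrl} and \eqref{eq:bets} in each epoch with $n=n_e$, and add the leader-mode increments. At the end of the epoch, or at round $T$, bound $\min\widehat L$ by $\widehat L(u)$ for a fixed comparator $u$. Summed over the epochs, these terms have mean $\E\sum_{t\le T}u^\top\theta_t$.

The epoch and the mode of each round are determined by the past. So, in expectation, we may replace each variance and each $U_s(a)^2$ by its conditional mean. Apart from \textsf{Exploration-Term}, an epoch then contributes at most
\[
32d\log K+1+(2+8+16)\Gamma_n+n^\eta+h_n-\tfrac12\max_aW_n(a)^2\le34h_n-\tfrac12\max_aW_n(a)^2 .
\]
At a comeback, $\frac12\max_aW_n(a)^2>128h_n$. \qed

\subsection{Proof of Lemma~\ref{lem:ties}}

Apply Freedman's inequality to $\widehat L(a)-L(a)$, stopped at the end of face mode. Up to time $s$, its increments are at most $160Ks^{1-\eta}$, and its conditional variances sum to at most $80Ks^{2-\eta}$. Hence, conditionally on the past at the start of the epoch,
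\begin{equation}\label{eq:freedman}
\PP(\text{round }s\text{ of the epoch is inaccurate})\le\chi_s .
\end{equation}
The bound on the mean of $Z_e$ follows from \eqref{eq:G}.

Now consider a face-mode round $s>\max\{6,2Z_e+1\}$, and put $r=\lfloor s/2\rfloor$. Rounds $r$ and $s-1$ are accurate. Let $\lambda_s$ and $\bar\kappa_s$ be the averages of the loss vectors and of the corruptions over rounds $r+1,\dots,s-1$ of the epoch. This window has at least $s/3$ rounds.

\paragraph{Step 1: Deficits Cannot Shrink Much}
No comeback has occurred, so $0\le W_i(a)\le16\sqrt{h_i}$ for $i<s$. The update of $W$ gives $X_i(a)-X_{i+1}(a)\le(W_i(a)-W_{i-1}(a))/\mu_i$. Moreover, $1/\mu_i-1/\mu_{i+1}\le\tau_i(h_i^{-1/2}-h_{i+1}^{-1/2})$. Summation by parts and $1-x\le\log(1/x)$ show that, for every $a$,
\begin{equation}\label{eq:draw}
X_{r+1}(a)-X_s(a)\le16\tau_s+16\tau_s\sum_{i=r+1}^{s-2}\Bigl(1-\sqrt{h_i/h_{i+1}}\Bigr)\le16\tau_s+8\tau_s\log h_s .
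\end{equation}

\paragraph{Step 2: Active Actions Are Nearly Optimal on the Window}
For $a\in S_s$ and $a'\in\A$,
\[
(\widehat L_{s-1}-\widehat L_r)(a)-(\widehat L_{s-1}-\widehat L_r)(a')=\bigl[X_s(a)-X_{r+1}(a)\bigr]+\bigl[X_{r+1}(a')-X_s(a')\bigr].
\]
The first bracket is at most $\tau_s$, and \eqref{eq:draw} bounds the second. By accuracy,
\begin{equation}\label{eq:nearopt}
\max_{a\in S_s,\,a'\in\A}(a-a')^\top\lambda_s\le\frac{3\tau_s}{s}\bigl(21+8\log(4K^2\sqrt s)\bigr).
\end{equation}
The right side is deterministic and tends to zero as $s\to\infty$.

\paragraph{Step 3: A Near Tie Requires Corruption}
Fix $S\subseteq\A$ with $|S|\ge2$, and let $m=\lfloor\log_2|S|\rfloor$. The function $f_S(\lambda)=\max_{a\in S,a'\in\A}(a-a')^\top\lambda$ is continuous and nonnegative. If it vanishes, then $S\subseteq F_\lambda$, and the definition of $\Lambda_m$ gives $\|\lambda-\theta\|\ge k(S)/\Lambda_m$. So $f_S$ has a positive minimum on the ball $\|\lambda-\theta\|\le k(S)/(2\Lambda_m)$.

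There are finitely many sets $S$. Hence there is $s_0=s_0(\A,\theta)\ge6$ such that the right side of \eqref{eq:nearopt} is smaller than all these minima for $s>s_0$. For $s>s_0+2Z_e+1$ we conclude that
\begin{equation}\label{eq:charge}
k_s\le2\Lambda_{m_s}\|\lambda_s-\theta\|\le2\Lambda_{m_s}\bar\kappa_s .
\end{equation}
This also holds when $|S_s|=1$, since then $k_s=0$.

\paragraph{Step 4: Summation}
Round $i$ belongs to the window of $s$ only if $i<s<2i$, so $\sum_s\bar\kappa_s\le3C$. Split the rounds $s>s_0+2Z_e+1$ into classes according to $2^j\le m_s<2^{j+1}$, and let $C_j$ be the sum of $\bar\kappa_s$ over class $j$. By \eqref{eq:ada}, \eqref{eq:charge} and Cauchy--Schwarz, these rounds contribute to $\Gamma$ at most
\[
\sum_j4\sqrt{2^j\Lambda_{2^j}C_j}\le4\Bigl(3C\sum_j2^j\Lambda_{2^j}\Bigr)^{1/2}\le4\sqrt{6\Lb C}\le10\sqrt{\Lb C}.
\]
Here $\sum_j2^j\Lambda_{2^j}\le2\Lb$ because $\Lambda_m$ is nonincreasing. Each of the other rounds contributes at most $k_s/\beta_s\le1/32$. \qed

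\subsection{Proof of Lemma~\ref{lem:leader}}

An entry at round $t$ is \emph{bad} if the last face-mode round $s$ before it is inaccurate. Then $s\ge t/2$, and the epoch began at round $t-s$. By \eqref{eq:freedman}, a bad entry at $t$ has probability at most $\bar\chi_t=\sum_{s\ge t/2}\chi_s$, which decays faster than any power of $t$.

Take $t_1=\lceil M_1(1+C)^2\rceil$, where $M_1=M_1(\A,\theta)$ is so large that the following hold for every $C\ge0$:
\begin{equation}\label{eq:t1}
\begin{gathered}
4\tau_{2s}+4C\le s\Dm\quad(s\ge t_1/2),\qquad4Bn^\circ(a^*)\,t\le\tau_t^2\quad(t\ge t_1),\\
\tau_{t_1}\ge4PC,\qquad t_1\ge G/\Dm,\qquad\sum_{t\ge t_1}2Kt^{2P}\bar\chi_t\le1 .
\end{gathered}
\end{equation}
Put $N=t_1^9$. Below, $X_{t+1}$ after a leader-mode round means the updated deficit before any restart.

\paragraph{Step 1: Entries}
At an accurate round $s\ge t_1/2$,
\[
|\widehat L_s(a)-\widehat L_s(a^*)-s\Delta(a)|\le2\tau_s+2C\le s\Dm/2 .
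\]
So $a^*$ is the leader, and $s\Delta(a)/2\le X_{s+1}(a)\le2s\Delta(a)$. If also $t\le2s$, then $\tau_t<s\Dm/2\le t$. This proves (i).

Write $y_t(a)=X_t(a)/(t\Delta(a))$. We have also shown that an entry at $t\ge t_1$ that is not bad has $b=a^*$ and $y_t(a)\in[1/4,2]$ for all $a\ne a^*$.

\paragraph{Step 2: Rounds with a Wrong Leader}
Let $I_t$ indicate that round $t$ is in leader mode with $b\ne a^*$. In such a round the deficit of $a^*$ stays positive, and its drift is at most $-\Dm+2\kappa_t$. So for $t\ge t_1$,
\[
\E[I_{t+1}X_{t+1}(a^*)]\le\E[I_tX_t(a^*)]-\Dm\E I_t+2\E\kappa_t+G(t+1)^2\bar\chi_{t+1}.
\]
Sum over $t\ge t_1$, and use $X_{t_1}\le Gt_1^2$. This shows that $N_{\rm wr}=\sum_{t\ge t_1}I_t$ satisfies
\begin{equation}\label{eq:wrong}
\E N_{\rm wr}\le Mt_1^2 .
\end{equation}

\paragraph{Step 3: Gap Ratios with the Correct Leader}
Let $Q_t$ indicate that round $t$ is in leader mode with $b=a^*$. In such a round, put
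\[
V_t=\sum_{a\ne a^*}\bigl(y_t(a)^P+y_t(a)^{-P}\bigr),\qquad R_t=\max_{a\ne a^*}\max\{y_t(a),1/y_t(a)\}.
\]
Since $\tau_t<X_t(a)\le Gt^2$, we have $V_t\le2Kt^{2P}$ for $t\ge t_1$.

Fix $a\ne a^*$. Write $y=y_t(a)$ and $z=y_{t+1}(a)/y-1=(tD/X_t(a)-1)/(t+1)$, with $D$ as in Lemma~\ref{lem:leader-est}. That lemma and $t\ge B$ give
\[
|z|\le\frac5B\le\frac1{4P},\qquad\Bigl|\E'z-\frac{1/y-1}{t+1}\Bigr|\le\frac{2\kappa_t}{\tau_t},\qquad\E'z^2\le\frac4{B(t+1)} .
\]
For $j=\pm P$ and $|z|\le1/(4P)$, Taylor's formula gives $(1+z)^j\le1+jz+2P^2z^2$. Therefore
\[
\E'y_{t+1}(a)^j\le y^j\Bigl(1+\frac{j(1/y-1)+P/4}{t+1}+\frac{2P\kappa_t}{\tau_t}\Bigr).
\]
For all $y>0$ we have $y^j\bigl(j(1/y-1)+P/2\bigr)\le P2^P$. Indeed, for $j=P$ the left side is positive only if $y<2$, and it is at most $Py^{P-1}$. For $j=-P$ it is positive only if $y>2/3$, and it is at most $\frac32Py^{-P}$. Hence
\[
\E'V_{t+1}\le\Bigl(1-\frac P{4(t+1)}+\frac{2P\kappa_t}{\tau_t}\Bigr)V_t+\frac{2KP2^P}{t+1}.
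\]

To remove the corruption, let $\zeta_t=\exp(-4P\sum_{t_1\le i<t}\kappa_i/\tau_i)$, which lies in $[1/e,1]$ by \eqref{eq:t1}. Put $v_t=\E[\zeta_tQ_tV_t]$. We have $1-\alpha+x\le(1-\alpha)e^{2x}$ for $\alpha\le1/2$ and $x\ge0$. So for $t\ge t_1$,
\[
v_{t+1}\le\Bigl(1-\frac P{4(t+1)}\Bigr)v_t+\frac{2KP2^P}{t+1}+\E\bigl[Q_{t+1}V_{t+1}\one\{\text{entry at }t+1\}\bigr].
\]
Bernoulli's inequality gives $\prod_{l=i}^{t-1}\bigl(1-\frac P{4(l+1)}\bigr)\le(i/t)^{P/4}\le i/t$. Unrolling the recursion,
\[
v_t\le(t_1/t)^{P/4}\,2Kt_1^{2P}+8K2^P+\E\sum_{t_1<i\le t}\frac it\,Q_iV_i\one\{\text{entry at }i\}.
\]
For $t\ge N$ the first term is at most $2K$. An entry that is not bad has $V_i\le2K4^P$, and the entry times at least double, so such entries contribute at most $4K4^P$. Bad entries contribute at most $1$, by \eqref{eq:t1}. Thus $v_t\le5K4^P$. Since $K\le2^P$,
\begin{equation}\label{eq:moment}
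\E[Q_tR_t^P]\le e\,v_t\le12^P\qquad(t\ge N).
\end{equation}

\paragraph{Step 4: The Last Exit}
An exit at $t\ge N$ with $Q_t=1$ requires $X_t(a)\le2\tau_{t+1}\le4\tau_t$ for some $a\ne a^*$. Then $R_t\ge\Dm t^{\eta/4}/(4G)$. By \eqref{eq:moment}, Markov's inequality and $\eta P/4\ge3$, this has probability at most $Mt^{-3}$.

A leader mode with $b\ne a^*$ begins either before $t_1$ or with a bad entry. Hence every exit time is at most
\[
N+\sum_{t\ge N}t\,Q_t\one\{\text{exit at }t\}+N_{\rm wr}+\sum_{t\ge t_1}t\,\one\{\text{bad entry at }t\}.
\]
Taking expectations and using \eqref{eq:wrong} proves (ii).

\paragraph{Step 5: Bounding \textsf{Exploration-Term}}
Round $t$ contributes at most $2w_t(\A)\le t^{\eta-1}$. The rounds before $N$, and the later rounds with a wrong leader, therefore contribute $O(N^\eta+\E N_{\rm wr}^\eta)\le MN^\eta$. A round $t\ge N$ with $Q_t=1$ contributes at most $\sum_aw_t(a)\Delta(a)+\kappa_tt^{\eta-1}$. The second terms sum to at most $CN^{\eta-1}\le1$.

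For such a round, let $\mathcal L=\max_{a\ne a^*}\Delta(a)/\widetilde\Delta_t(a)$ and $\alpha=B\mathcal L^2/(2t)$. Then $\mathcal L\le\min\{R_t,2t/\tau_t\}$, so \eqref{eq:t1} gives $\alpha n^\circ(a^*)\le1/2$. Let $w$ be the restriction of $\alpha n^\circ$ to $\A\setminus\{a^*\}$. By \eqref{eq:alloc},
\[
(a-a^*)(a-a^*)^\top\preceq\frac{\Delta(a)^2}2\,\Sigma(n^\circ)\preceq\frac{t\widetilde\Delta_t(a)^2}B\Bigl(\tfrac12a^*a^{*\top}+\Sigma(w)\Bigr),
\]
so $w$ is feasible in \eqref{eq:program}. The optimality of $w_t$ and the inequality $\widetilde\Delta_t\le R_t\Delta$ give
\[
\sum_aw_t(a)\Delta(a)\le\mathcal L\sum_aw(a)\widetilde\Delta_t(a)\le\mathcal LR_t\alpha\cdot2c^*\le\frac{Bc^*R_t^4}{t}.
\]
By \eqref{eq:moment} and Jensen's inequality, $\E[Q_tR_t^4]\le12^4$. Summing over $N\le t\le T$ and using $B=O(\log K)$ proves (iii). \qed

\end{document}
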